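\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\hK}{\widehat{K}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Logf}{\mathsf{Log}_{\mathrm{fin}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\info}{\mathtt{info}}
\newcommand{\good}{\mathtt{good}}
\newcommand{\port}{\mathtt{port}}
\newcommand{\off}{\mathtt{off}}
\newcommand{\test}{\mathtt{test}}
\newcommand{\guard}{\mathtt{guard}}
\newcommand{\cond}{\mathtt{cond}}
\newcommand{\net}{\mathtt{net}}

\title{Indicative Conditionals and Common Knowledge:\\ A Dichotomy for Minimal Epistemic Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
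\begin{document}
\maketitle

\begin{abstract}
Holliday and Icard proved decidability for Kolodny and MacFarlane's indicative conditional and suggested a multi-agent version, which says that the consequent is common knowledge after each minimal change that makes the antecedent common knowledge. We classify the conditional-free antecedents of this operator over \textsf{S5} models with at least two agents, where a change deletes worlds. The logic of a fixed antecedent is decidable if and only if the antecedent is informationally equivalent to an \textit{ignorance formula}, one in which the agents' knowledge operators occur only negatively. The criterion is itself decidable. It holds over finite models, and it holds over all models when the conditional is given the standard clause that dispenses with the limit assumption. Under that clause, antecedents without the modals ``must'' and ``might'' admit only two possibilities. Either the minimal change is unique and is reached by repeatedly announcing one ignorance formula, or validity is many-one equivalent to validity in full second-order logic.
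\end{abstract}

One can describe a piece of communication by saying what is announced, or by saying what it is supposed to achieve. Dynamic epistemic logic has mostly taken the first route. Holliday and Icard \cite{HI} observed that the semantics of ``if'' due to Kolodny and MacFarlane \cite{KM} takes the second: $\varphi\Rightarrow\psi$ asks us to shrink the information state as little as possible so that it accepts $\varphi$, and then to check $\psi$. They showed that this operator can be translated into basic modal logic. They also pointed to a generalization in which the goal is common knowledge among several agents, but left it unexamined.

With several agents, a goal may concern who knows what. For which goals is there still a uniform way of making the minimal change, and for which can we still decide what follows from making it? This paper answers both questions for conditional-free goals. In \S\ref{Many}, we give the semantics and state the classification. In \S\ref{Tame}, we extend Holliday and Icard's translation, with the help of fixed points, to goals that ask only for ignorance. In \S\ref{Wild}, which contains the main argument, we show that \textit{every} goal not informationally equivalent to one of these has an undecidable logic. If such a goal does not contain ``must'' or ``might'', one unembedded conditional suffices to encode second-order logic.

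Several earlier results lie close to ours. Van Benthem \cite{Benthem} showed that the limit of repeatedly announcing an existential formula is definable in the $\mu$-calculus, and Yamada \cite{Yamada} has characterized the monotone announcements as the existential ones. In database theory, maximal consistent subsets are called repairs, and ten Cate, Fontaine, and Kolaitis \cite{CFK} connect unique repairs with closure under unions. Team semantics has a similar connective, the maximal implication \cite{KN,BY}. On the negative side, quantification over announcements is undecidable \cite{FD,ADF}, and two-agent \textsf{S5} with propositional quantifiers is as complex as second-order logic \cite{AT,Kuhn}. Those results concern a quantifier over all announcements or all propositions. Here we may quantify only over the minimal ways of reaching one goal, and we do not get to choose the goal.

\section{From One Agent to Many}\label{Many}

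Fix a finite set of agents containing two distinct agents $a$ and $b$. Our language is given by
\[\varphi::= p\mid \neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid K_c\varphi\mid(\varphi\Rightarrow\varphi),\]
where $c$ is an agent and $p$ is one of countably many variables. We read $\Box$ as ``must'' and $K_c$ as ``$c$ knows that''. Their duals are $\Diamond$ and $\hK_c$. A formula is \textit{static} if it does not contain $\Rightarrow$, and \textit{epistemic} if it contains neither $\Rightarrow$ nor $\Box$.

A model $M$ consists of a nonempty set of worlds, a valuation, and an equivalence relation $\sim_c$ for each agent, whose classes we call \textit{$c$-cells}. As in \cite{HI}, truth is relative to a world $w$ and a set $X$ of worlds, the \textit{information state}. The Boolean clauses are classical, and:
\begin{itemize}
\item $M,w,X\vDash\Box\varphi$ iff $M,v,X\vDash\varphi$ for all $v\in X$;
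\item $M,w,X\vDash K_c\varphi$ iff $M,v,X\vDash\varphi$ for all $v\in X$ with $v\sim_c w$.
\end{itemize}
A state $X$ \textit{accepts} $\varphi$ if $M,w,X\vDash\varphi$ for all $w\in X$. Equivalently, $\varphi$ is common knowledge at every world of the submodel on $X$. We identify states with submodels, and when no state is mentioned it is the whole model. A \textit{$\varphi$-subset} of $X$ is a subset that accepts $\varphi$. Kolodny and MacFarlane's clause can now be taken over unchanged:
\begin{itemize}
\item[(KM)] $M,w,X\vDash\varphi\Rightarrow\psi$ iff every maximal $\varphi$-subset of $X$ accepts $\psi$.
\end{itemize}

This clause presupposes the \textit{limit assumption} that each $\varphi$-subset extends to a maximal one. With several agents, the assumption can fail in infinite models.\footnote{Take worlds $x_n,y_n,z_n$ for $n\in\mathbb{Z}$, with $p,q,r$ true exactly at the $x$'s, $y$'s, and $z$'s, respectively. Let the $a$-cells be the sets $\{x_n,y_n,z_n\}$ and the nontrivial $b$-cells the sets $\{z_n,y_{n+1}\}$. If $\varphi$ is $\Diamond K_ap\wedge(q\to\hK_br)\wedge(r\to\hK_aq)$, then a $\varphi$-subset meets the sequence $\dots,y_0,z_0,y_1,z_1,\dots$ in a proper initial segment and can always be enlarged. So (KM) makes $\varphi\Rightarrow\bot$ true, although $\{x_0\}$ accepts $\varphi$.} We therefore adopt the usual remedy from the semantics of conditionals \cite{Burgess,Lewis}:
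\begin{itemize}
\item[(KM$^*$)] $M,w,X\vDash\varphi\Rightarrow\psi$ iff every $\varphi$-subset of $X$ is included in a $\varphi$-subset $Y$ of $X$ such that every $\varphi$-subset of $X$ that includes $Y$ accepts $\psi$.
\end{itemize}
The two clauses agree wherever the limit assumption holds, and in particular on all finite models.

A formula is \textit{valid} if all states accept it. Two formulas are \textit{informationally equivalent} if the same states accept them. For static $\varphi$, let $\mathcal{L}_\varphi$ be the set of formulas in which every conditional has antecedent $\varphi$. Let $\Log(\varphi)$ be the set of valid formulas of $\mathcal{L}_\varphi$, and $\Logf(\varphi)$ the set of those valid over finite models. Finally, $\mathcal{L}_\mu$ is the modal $\mu$-calculus with the modalities $\Box$ and $K_c$.

\begin{definition}
An \textit{ignorance formula} is one built from variables, negated variables, $\top$, and $\bot$ using $\wedge$, $\vee$, $\Box$, $\Diamond$, and the operators $\hK_c$. A static formula is \textit{tame} if it is informationally equivalent to an ignorance formula, and \textit{wild} otherwise.
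\end{definition}

\begin{theorem}[Dichotomy]\label{Main}
For at least two agents and the clause (KM$^*$), the following are equivalent for every static formula $\varphi$:
\begin{enumerate}
\item $\varphi$ is tame;
\item there is a finite bound on the number of maximal $\varphi$-subsets of a model;
\item the formulas of $\mathcal{L}_\varphi$ are invariant under bisimulations that are total on both models;
\item there is a computable truth-preserving translation of $\mathcal{L}_\varphi$ into $\mathcal{L}_\mu$;
\item $\Log(\varphi)$ is decidable;
\item $\Logf(\varphi)$ is decidable;
\item $\Logf(\varphi)$ is recursively enumerable.
\end{enumerate}
Moreover, it is decidable whether $\varphi$ is tame.
\end{theorem}

\begin{theorem}[Gap]\label{Gap}
In the same setting, let $\varphi$ be an epistemic formula.
\begin{enumerate}
\item If $\varphi$ is tame, there is an epistemic ignorance formula $\varepsilon$ such that every state has a largest $\varphi$-subset, obtained by announcing $\varepsilon$ repeatedly (possibly transfinitely) until nothing changes.
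\item If $\varphi$ is wild, then $\Log(\varphi)$ is many-one equivalent to the set of validities of full second-order logic. The lower bound already holds for formulas $\neg(\chi\wedge(\varphi\Rightarrow\psi))$ with $\chi$ and $\psi$ static.
\end{enumerate}
\end{theorem}

Before turning to the proofs, let us see where the line falls among ordinary antecedents.

\begin{example}
Every static formula without knowledge operators becomes an ignorance formula when put in negation normal form. This covers the antecedent $\Box p\vee\Box\neg p$ discussed in \cite{HI}. The antecedents of
\begin{itemize}
\item[(1)] If Ann doesn't know whether the letter was sent, then \dots
\item[(2)] If Ann knows that the letter was sent, then \dots
\end{itemize}
are also tame. The first is $\hK_ap\wedge\hK_a\neg p$, and the second, $K_ap$, is informationally equivalent to $p$. By contrast, the antecedents of
\begin{itemize}
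\item[(3)] If Ann knows whether the letter was sent, then \dots
\item[(4)] If for all Ann knows, Bob knows that the letter was sent, then \dots
\end{itemize}
are wild. Indeed, take two worlds that differ on $p$. The model accepts $K_ap\vee K_a\neg p$ if only Ann can tell them apart, and it accepts $\hK_aK_bp$ if only Bob can. It accepts neither if no one can. But making agents less informed never falsifies an ignorance formula.

For the antecedent of (3), the accepting states are closed under unions of chains, so the limit assumption holds by Zorn's lemma. Its logic is thus equivalent to second-order logic under the unamended clause (KM) as well.
\end{example}

\begin{example}\label{FO}
Theorem \ref{Gap} does not extend to all static formulas. The formula $\Diamond K_ap$ is wild, by the same two-world test. If a state does not accept it, the nonempty maximal accepting subsets are obtained by choosing one $a$-cell that contains a $p$-world and deleting its $\neg p$-worlds. These subsets are first-order definable from a parameter. So $\Log(\Diamond K_ap)$, though undecidable, is recursively enumerable.
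\end{example}

\section{From Ignorance to Fixed Points}\label{Tame}

A \textit{homomorphism} between models is a map $h$ such that $u$ and $h(u)$ satisfy the same variables and $u\sim_cv$ implies $h(u)\sim_ch(v)$. A \textit{covering} is a surjective homomorphism that maps each $c$-cell onto a $c$-cell. Coverings preserve and reflect the truth of static formulas. We write $\sqcup$ for disjoint union.

We begin with a semantic test for tameness. Its proof follows the usual pattern for modal preservation theorems (see \cite[Ch.~2]{BRV}).

\begin{lemma}\label{Pres}
For a static formula $\varphi$ with $n$ subformulas, the following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi$ is tame;
\item[(ii)] if $h\colon N\to M$ is a surjective homomorphism and $N$ accepts $\varphi$, then so does $M$;
\item[(iii)] condition (ii) holds for models with at most $4^n$ worlds;
\item[(iv)] $\varphi$ is informationally equivalent to a formula
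\begin{equation}\label{NF}\bigvee_{i\in I}\Big(\Box\varepsilon_i\wedge\bigwedge_{j\in J_i}\Diamond\varepsilon_{ij}\Big)\tag{NF}\end{equation}
in which the $\varepsilon_i$ and $\varepsilon_{ij}$ are epistemic ignorance formulas.
\end{enumerate}
These conditions are decidable, and when they hold, (\ref{NF}) can be computed.
\end{lemma}

\begin{proof}
By induction, an ignorance formula true at $u$ is true at $h(u)$ when $h$ is a surjective homomorphism. So (i) implies (ii). Clearly (ii) implies (iii), and (iv) implies (i).

For (iii) to (ii), we filtrate a counterexample $h\colon N\to M$. Write $s(u)$ for the set of subformulas of $\varphi$ true at $u$. Let $M'$ consist of the sets $s(v)$ for $v\in M$, and let $N'$ consist of the pairs $(s(u),s(h(u)))$ for $u\in N$. Two sets are $c$-related if they contain the same formulas of the form $K_c\chi$, and pairs are related componentwise. A variable is true at a set that contains it, and at a pair whose components contain it. By induction, a subformula of $\varphi$ is true at a set iff it belongs to it, and at a pair iff it belongs to the first component. For the $K_c$ step in $N'$, note that $c$-related worlds of $N$ yield $c$-related pairs, because $h$ is a homomorphism. The second projection $N'\to M'$ is thus a counterexample to (iii).

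For (ii) to (iv), let $\varepsilon$ range over epistemic ignorance formulas. Let $\Delta$ be the closure of the formulas $\Box\varepsilon$ and $\Diamond\varepsilon$ under finite conjunctions and disjunctions, and let $\Gamma$ be the set of consequences of $\Box\varphi$ in $\Delta$. By compactness, it suffices to show that every model $M$ of $\Gamma$ accepts $\varphi$. Since $\Delta$ is closed under disjunction, compactness gives a model $N$ of $\Box\varphi$ such that each member of $\Delta$ true in $N$ is true in $M$. We may assume that $N$ and $M$ are $\omega$-saturated. Let
\[Z=\{(u,v)\in N\times M\mid\mbox{every $\varepsilon$ true at $u$ is true at $v$}\}.\]
The members of a pair in $Z$ agree on all variables. Moreover:
\begin{itemize}
\item If $(u,v)\in Z$ and $u\sim_cu'$, then $(u',v')\in Z$ for some $v'\sim_cv$. For $\hK_c\varepsilon$ is true at $v$ whenever $\varepsilon$ is true at $u'$, and $M$ is saturated.
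\item Each $u\in N$ occurs in a pair, by the same argument with $\Diamond$ in place of $\hK_c$.
\item Each $v\in M$ occurs in a pair. Otherwise, by saturation, $N$ would satisfy $\Box(\varepsilon_1\vee\dots\vee\varepsilon_m)$ for some $\varepsilon_1,\dots,\varepsilon_m$ false at $v$, and then so would $M$.
\end{itemize}
Regard $Z$ as a model with componentwise relations. Its projection to $N$ is a covering, so $Z$ accepts $\varphi$. Its projection to $M$ is a surjective homomorphism, so $M$ accepts $\varphi$ by (ii).

Finally, (iii) is decidable. Informational equivalence of static formulas is decidable by filtration, so (\ref{NF}) can be found by search.
\end{proof}

For epistemic formulas, the normal form can be simplified.

\begin{lemma}\label{Single}
A tame epistemic formula $\varphi$ is informationally equivalent to an epistemic ignorance formula.
\end{lemma}

\begin{proof}
A disjoint union accepts $\varphi$ iff each summand does. Discard the unsatisfiable disjuncts of (\ref{NF}). If none remain, use $\bot$. Suppose $M$ accepts $\varepsilon_i$, and let $M_i$ satisfy the $i$th disjunct. Then $M\sqcup M_i$ satisfies that disjunct, so $M$ accepts $\varphi$. Conversely, there is an $i$ such that every model accepting $\varphi$ accepts $\varepsilon_i$. Otherwise, a disjoint union of counterexamples would accept $\varphi$ while satisfying no disjunct.
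\end{proof}

We can now give the translation. It is modeled on that of \cite[\S2]{HI}, whose nonmodal formulas $\info$ we replace by the fixed points of \cite{Benthem}.

\begin{proposition}\label{Trans}
If $\varphi$ is tame, then conditions 2--7 of Theorem \ref{Main} hold.
\end{proposition}

\begin{proof}
Write $\theta^\chi$ for the relativization of $\theta$ to $\chi$, obtained by recursively replacing $K_c\eta$ with $K_c(\chi\to\eta^\chi)$ and $\Box\eta$ with $\Box(\chi\to\eta^\chi)$. For $\theta,\chi\in\mathcal{L}_\mu$, the formula $\theta^\chi$ holds at a $\chi$-world iff $\theta$ holds there in the submodel of $\chi$-worlds. Given (\ref{NF}), let
\begin{align*}
\info_i&:=\nu x.\,\varepsilon_i^{\,x},\\
\good_i&:=\bigwedge_{j\in J_i}\Diamond\big(\info_i\wedge\varepsilon_{ij}^{\,\info_i}\big),\\
\mathtt{max}_i&:=\good_i\wedge\bigwedge_{k\in I}\Big(\big(\good_k\wedge\Box(\info_i\to\info_k)\big)\to\Box(\info_k\to\info_i)\Big).
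\end{align*}
An epistemic ignorance formula remains true when the state is enlarged. Hence the truth set $Y_i$ of $\info_i$ is the largest $\varepsilon_i$-subset of the model. If $\good_i$ holds, then $Y_i$ accepts the $i$th disjunct and is a $\varphi$-subset. Conversely, a nonempty $\varphi$-subset satisfies some disjunct, say the $i$th. It is then included in $Y_i$, and its witnesses for the $\varepsilon_{ij}$ remain witnesses in $Y_i$, so $\good_i$ holds.

It follows that the limit assumption holds and that, apart possibly from $\varnothing$, the maximal $\varphi$-subsets are the $Y_i$ for which $\mathtt{max}_i$ holds. This gives condition 2. Since $\varnothing$ accepts everything, we obtain the translation for condition 4 by letting $(\cdot)^\dagger$ commute with the static operators and setting
\[(\varphi\Rightarrow\psi)^\dagger:=\bigwedge_{i\in I}\Big(\mathtt{max}_i\to\Box\big(\info_i\to(\psi^\dagger)^{\info_i}\big)\Big).\]
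Condition 3 follows from condition 4.

For conditions 5--7, we use the decidability of satisfiability \cite{Vardi} and of finite satisfiability \cite{Boj} for the $\mu$-calculus with converse over arbitrary Kripke models. Take a relation $r_c$ for each agent and one extra relation. Replace $K_c\eta$ by $\nu x.(\eta\wedge[r_c]x\wedge[r_c^-]x)$, and replace $\Box\eta$ by the analogous formula using all of the relations. A model of the original formula becomes a model of the new one if we let $r_c$ be $\sim_c$ and make the extra relation universal. In the other direction, we restrict to a connected component and take the equivalence closure of each $r_c$. Both steps preserve finiteness.
\end{proof}

The translation is uniform in $\varphi$. So validity remains decidable if a formula may contain different tame antecedents, and if common knowledge operators may occur outside of antecedents.

\section{From Knowledge to Second-Order Logic}\label{Wild}

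For this section, fix a wild formula $\varphi$. Lemma \ref{Pres} gives us a surjective homomorphism $h\colon N\to U$ between finite models such that $N$ accepts $\varphi$ and $U$ does not.

Our plan is to build a finite model, a \textit{switch}, that can be left ``on'' or turned ``off'' in the course of making $\varphi$ accepted. We then wire together many copies, so that the conditional quantifies over their settings. The difficulty is that a static formula can describe a switch only up to bisimulation. In an unintended model, different copies may be entangled through the very worlds that an update deletes, and the consequent cannot see those worlds. We will design the switch so that copies not visibly connected when on can be set independently.

Two worlds are \textit{adjacent} if they share a cell. Paths, distance, and connectedness refer to adjacency. Let $d\geq1$ bound the nesting of knowledge operators in $\varphi$. The \textit{type} of a world is the set of epistemic formulas of depth at most $d$, in the variables of $\varphi$, that are true there. It depends only on the worlds within distance $d$. Let $\tau(M)$ be the set of types realized in $M$. By evaluating the $\Box$-subformulas of $\varphi$ from the inside out, we see that
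\begin{center}
whether $M$ accepts $\varphi$ depends only on $\tau(M)$.
\end{center}
In arguments about types, homomorphisms and coverings need only respect the variables of $\varphi$.

The product $M\times F$ of a model and a frame has componentwise relations and takes its valuation from $M$. It covers $M$, and it is connected if both factors are. Let $P$ be the frame on $\{0,\dots,3d+1\}$ in which $k\sim_ak+1$ for even $k$, $k\sim_bk+1$ for odd $k$, and no other distinct points are related. Let $P'=\{d+1,\dots,3d+1\}$.

A switch will consist of a finite model $G$, subsets $A$, $B$, and $S$ of $G$, a world $o$, and a finite background model $E$. Roughly, the switch is on when all of $A$ is kept, while turning it off keeps $S$ and $B$. There are two constructions.

\medskip
\noindent\textbf{Case 1:} there are finite models $E$ and $H$ and a homomorphism $f\colon H\to E$ such that $E\sqcup H$ accepts $\varphi$ and $E$ does not. This is the situation of Example \ref{FO}. It cannot arise if $\varphi$ is epistemic.

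By moving components of $H$ into $E$ one at a time, we may assume that $H$ is connected. Let $E'$ be the component of $E$ that includes $f[H]$. Put
\[G=A=E'\times H\times P,\qquad S=E'\times H\times P',\qquad B=\{(f(u),u,0)\mid u\in H\},\]
and let $o$ be any world with last coordinate $3d+1$. Note that $B$ is isomorphic to $H$.

\medskip
\noindent\textbf{Case 2:} there are no such $E$ and $H$. Here we use the following operation. Let $C$ be a $c$-cell of some model, and let $D$ be a $c$-cell of $N$. To \textit{graft} $D$ onto $C$, first add a disjoint copy $N'$ of the component of $N$ that includes $D$. Then, for each $u\in D$, add a \textit{bridge} world $u^*$ with the valuation of $u$. For agent $c$, the bridge joins $C$. For each other agent, it joins the cell of the copy of $u$ in $N'$.

In a model obtained from $N\times P$ by grafts, the \textit{height} of a world is its distance from $N\times\{0\}$, and the height of a cell is the least height of its members. A graft onto $C$ changes no existing heights, and the cells it creates are higher than $C$, since the new worlds can be reached only through $C$.

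\begin{lemma}\label{Graft}
In Case 2, some finite sequence of grafts onto cells of height less than $d$ turns $N\times P$ into a model that does not accept $\varphi$.
\end{lemma}

\begin{proof}
We maintain a homomorphism $g$ into $U$, starting with $g(u,k)=h(u)$. A \textit{defect} consists of an agent $c$, a $c$-cell $C$ of height less than $d$, and a world $v\notin g[C]$ in the $c$-cell of $U$ that includes $g[C]$. Given a defect, choose $u_0$ with $h(u_0)=v$ and graft the $c$-cell of $u_0$ onto $C$. Extend $g$ by sending the copy of each $u$, and the bridge $u^*$ if there is one, to $h(u)$. The result is a homomorphism, the defect is gone, and any new defects are higher. So the sequence listing the numbers of defects at heights $0,\dots,d-1$ decreases lexicographically, and we eventually reach a model $M$ with no defects.

By induction on $k\leq d$, a world of $M$ of height at most $d-k$ agrees with its $g$-image on epistemic formulas of depth $k$. As $g$ maps $N\times\{0\}$ onto $U$, we get $\tau(U)\subseteq\tau(M)$, and hence $\tau(M)=\tau(U\sqcup M)$. Since we are not in Case 1, $U\sqcup M$ does not accept $\varphi$. So neither does $M$.
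\end{proof}

The model $N\times P$ accepts $\varphi$. Hence some graft in the sequence leads from a model $E$ that accepts $\varphi$ to a model $E^+$ that does not. From now on, $C$, $D$, and $N'$ refer to this graft, and $c_0$ is its agent. Let $B$ be its set of bridges, let $A$ be the component of $E$ that includes $C$, and let
\[G=A\cup B\cup N'\]
be the corresponding component of $E^+$. The set $A$ includes $N_0\times P$ for some component $N_0$ of $N$. Put $S=N_0\times P'$, and let $o$ be a world of $S$ with last coordinate $3d+1$. The cells of worlds in $N\times P'$ have height at least $d$, so no graft has changed them. In particular, $(u,3d+1)$ has the same type in $E$ as $u$ has in $N$, whence $\tau(N)\subseteq\tau(E)$.

\medskip
In both cases, the construction ensures that:
\begin{itemize}
\item $S\subseteq A\subseteq G$, and all three are connected;
\item $S$ contains every world of $G$ within distance $2d$ of $o$;
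\item no world of $B$ belongs to $S$ or is adjacent to a world of $S$;
\item $\tau(S)\cup\tau(A)\subseteq\tau(E)$.
\end{itemize}

Next we wire switches together. Take fresh variables $\ell$ and $q_u$ for $u\in G\sqcup E$.

\begin{definition}
A \textit{network} is a model in which:
\begin{enumerate}
\item each world satisfies $q_u$ for exactly one $u$, its \textit{label}, and agrees with $u$ on the variables of $\varphi$;
\item every label occurs, and $c$-related worlds have $c$-related labels;
\item if $w$ has label $u$ and $u\sim_cv$, then $w$ is $c$-related to a $\neg\ell$-world with label $v$;
\item every $\ell$-world has label $o$.
\end{enumerate}
These conditions are expressed by a static formula $\net$. The $\ell$-worlds are \textit{links}, and the other worlds with label $o$ are \textit{ports}. A \textit{$Q$-world} is a non-link with label in $Q$. A \textit{block} is a connected component of the set of $A$-worlds. The \textit{base} consists of the $E$-worlds, the $S$-worlds, and the links.
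\end{definition}

Conditions 2 and 3 imply that if $Q$ is connected, each component of the set of $Q$-worlds covers $Q$. In particular, each world of a block can reach a port within the block in fewer than $|A|$ steps. Consequently:
\begin{equation}\label{Chain}
\parbox{0.85\textwidth}{any two ports of a block are joined by a chain of ports, each reachable from the previous one in at most $2|A|$ steps within the block.}
\end{equation}

Our first observation is that $\varphi$ is insensitive to the wiring.

\begin{lemma}\label{Links}
If a state $Z$ in a network contains all $S$-worlds, then removing its links does not change $\tau(Z)$.
\end{lemma}

\begin{proof}
If the label of $w\in Z$ is at distance less than $2d$ from $o$, then the labeling maps each cell of $w$ in $Z$ onto a cell of $G$. So by induction on $k\leq d$, a world whose label is within distance $2d-k$ of $o$ agrees with that label on epistemic formulas of depth $k$. Thus a world whose label is within distance $d$ of $o$ has the type of its label, both before and after the removal. In particular, links have the same type as ports. Every other world has no link within distance $d$, so its type is also unchanged.
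\end{proof}

In Case 2, the $c_0$-cell of a $B$-world contains $C$-worlds, and these all lie in one block. We say that the $B$-world is \textit{attached} to that block. It is adjacent to no other $A$-worlds. For a set $\sigma$ of blocks, let $Z_\sigma$ be the state obtained from the network by deleting
\begin{itemize}
\item the worlds of the blocks in $\sigma$ whose labels are not in $S\cup B$, and
\item in Case 2, the $B$-worlds attached to blocks outside $\sigma$.
\end{itemize}
Thus $Z_\sigma$ turns off the blocks in $\sigma$. It includes the base and all other blocks. In Case 1, we always assume that $\sigma\neq\varnothing$. The next lemma is the promised independence property.

\begin{lemma}\label{Indep}
In every network, every $Z_\sigma$ accepts $\varphi$.
\end{lemma}

\begin{proof}
By Lemma \ref{Links}, we may remove the links. What remains is the disjoint union of four parts: the $E$-worlds, the blocks outside $\sigma$, the $S$-worlds of the blocks in $\sigma$, and a remainder. The first part realizes exactly $\tau(E)$. The second and third realize only types in $\tau(A)\cup\tau(S)\subseteq\tau(E)$.

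In Case 1, the remainder consists of the $B$-worlds of the blocks in $\sigma$, and it covers $H$. So $\tau(Z_\sigma)=\tau(E\sqcup H)$.

In Case 2, the remainder consists of all $N'$-worlds and the $B$-worlds attached to blocks in $\sigma$. Send the worlds labeled $u$ or $u^*$ to $u\in N'$. The $c_0$-cell of a surviving $B$-world has lost all of its $C$-worlds and none of its $B$-worlds, so it is mapped onto the copy of $D$. Every other cell is already mapped onto a cell of $N'$ by its $N'$-worlds. So the remainder covers $N'$, and $\tau(Z_\sigma)=\tau(E)$.
\end{proof}

We also need to read the setting of a switch after an update. For $Q\subseteq G$, let $\dia{Q}\theta$ be a formula saying that some path of at most $2|Q|$ steps, consisting of $Q$-worlds of the current state, leads from the current world to a $\theta$-world. It can be written with the operators $\hK_c$. Let $[Q]$ be its dual. Define
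\begin{align*}
\port&:=q_o\wedge\neg\ell,\\
\off&:=\neg\bigwedge_{u\in A}\dia{A}q_u,\\
\test&:=\begin{cases}\Diamond(\port\wedge\off)&\mbox{in Case 1,}\\ \Box\big(\port\to\neg\bigwedge_{u\in G}\dia{G}q_u\big)&\mbox{in Case 2.}\end{cases}
\end{align*}
The state $Z_\sigma$ need not be a maximal $\varphi$-subset. The role of $\test$ is to ensure that extending it does not erase the setting.

\begin{lemma}\label{Read}
Suppose $Z\supseteq Z_\sigma$ satisfies $\test$. Relative to $Z$, the formula $\off$ is false at all ports of blocks outside $\sigma$. In Case 1, it is true at some port. In Case 2, it is true at all ports of blocks in $\sigma$.
\end{lemma}

\begin{proof}
A block outside $\sigma$ is included in $Z$ and covers $A$, which gives the first claim. The second is just $\test$. For the third, suppose $\off$ is false at a port $x$ of a block in $\sigma$. Then in $Z$, the port $x$ reaches every label in $A$ within its block in at most $2|A|$ steps. In particular, it reaches a $C$-world. The $B$-worlds in the $c_0$-cell of that world belong to $Z_\sigma$, as do all $N'$-worlds. So $x$ reaches every label in $G$ in at most $2|A|+1+|N'|\leq2|G|$ steps, contrary to $\test$.
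\end{proof}

For a static formula $\theta$, the conditional that we will use is
\[\cond(\theta):=\varphi\Rightarrow\Big(\guard\to\big(\test\wedge\Box(\port\to\theta)\big)\Big),\]
where
\[\guard:=\bigwedge_{u\in E}\Diamond q_u\;\wedge\;\Box\bigwedge_{c}\;\bigwedge_{v\in S}\;\bigwedge_{u\sim_cv}\big(q_u\to\hK_c(q_v\wedge\neg\ell)\big).\]

\begin{lemma}\label{All}
If $\cond(\theta)$ is true in a network, then for every $\sigma$ there is a state $Z\supseteq Z_\sigma$ relative to which $\test$ is true and $\theta$ is true at all ports.
\end{lemma}

\begin{proof}
By Lemma \ref{Indep} and (KM$^*$), some $Z\supseteq Z_\sigma$ accepts the consequent. Since $Z$ includes the base, it satisfies $\guard$.
\end{proof}

Take two more variables $r_1$ and $r_2$. For ports $x$ and $y$, write $xR_ky$ if some link $z$ satisfying $r_k$ has $x\sim_az\sim_by$. Relative to any state that includes the base, the formulas
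\[\dia{R_k}\theta:=\hK_a\big(\ell\wedge r_k\wedge\hK_b(\port\wedge\theta)\big),\qquad \dia{R_k^-}\theta:=\hK_b\big(\ell\wedge r_k\wedge\hK_a(\port\wedge\theta)\big)\]
act at ports as the diamonds of $R_k$ and its converse. We write $[R_k]$ and $[R_k^-]$ for their duals.

Any frame $\langle I,R_1,R_2\rangle$ is represented in this way by a \textit{standard network}. Take one copy of $E$ and a copy $G_i$ of $G$ for each $i\in I$, and write $S_i$ and $o_i$ for the copies of $S$ and $o$ in $G_i$. For each $k$ and each $(i,j)\in R_k$, add a link marked by $r_k$ alone. It joins the $a$-cell of $o_i$ and, for each other agent, the cell of $o_j$. Each block of this network has exactly one port.

\begin{lemma}\label{Std}
Let $M$ be a standard network, and assume that $M$ is finite or $\varphi$ is epistemic.
\begin{enumerate}
\item Every $\varphi$-subset that includes the base satisfies $\test$.
\item If $\theta$ is true at all ports relative to every state that includes the base, then $\cond(\theta)$ is true in $M$.
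\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, suppose $Z$ includes the base and falsifies $\test$. In Case 1, no port is off, so $Z=M$. Then $\tau(Z)=\tau(E)$ by Lemma \ref{Links}, and $Z$ does not accept $\varphi$. In Case 2, $Z$ includes some $G_i$. Remove the links. Then $G_i$ and the components of $E$ other than $A$ form a copy of $E^+$, and every other component embeds in $G$. So we have a model $E^+\sqcup H$, where $H$ has a homomorphism to $E^+$. If it is finite, it does not accept $\varphi$, because we are not in Case 1. If $\varphi$ is epistemic, it does not accept $\varphi$, because $E^+$ does not. By Lemma \ref{Links}, neither does $Z$.

For part 2, we first claim that a nonempty $\varphi$-subset $Y$ satisfying $\guard$ extends to a $\varphi$-subset that includes the base. By $\guard$, the set $Y$ includes $E$. Also by $\guard$, and since $S$ is connected, $Y$ includes $S_i$ whenever it contains a world in or adjacent to $S_i$. So each missing $S_i$ can be added as a separate component. This leaves $\tau(Y)$ unchanged, as $\tau(S)\subseteq\tau(E)$. By Lemma \ref{Links}, we can then add the missing links. This proves the claim.

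Now let $X$ be any $\varphi$-subset. If no nonempty $\varphi$-subset including $X$ satisfies $\guard$, then $X$ itself is the witness required by (KM$^*$). Otherwise, by the claim, $X$ extends to a $\varphi$-subset that includes the base. Every $\varphi$-subset including that one accepts the consequent, by part 1 and the assumption on $\theta$.
\end{proof}

We can now draw the consequences, beginning with the two structural ones.

\begin{proposition}\label{Struct}
For wild $\varphi$, conditions 2 and 3 of Theorem \ref{Main} fail.
\end{proposition}

\begin{proof}
Take a standard network with $n$ blocks and no links. For each block $j$, extend $Z_{\{j\}}$ to a maximal $\varphi$-subset. By Lemmas \ref{Std}.1 and \ref{Read}, the port of $j$ is its only off port. So there are at least $n$ maximal $\varphi$-subsets.

For condition 3, name each $u\in U$ by a fresh variable $s_u$, and let $\psi$ be $\neg\bigwedge_{u\in U}\Diamond s_u$. Every $\varphi$-subset of $U$ is proper, so $\varphi\Rightarrow\psi$ is true in $U$. But it is false in $U\times N$, which covers $U$. For $\{(h(u),u)\mid u\in N\}$ is a $\varphi$-subset, being a copy of $N$, and none of its extensions accepts $\psi$.
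\end{proof}

For undecidability, we use the theorem of Gurevich and Koryakov \cite{GK} that the finite sets of Wang tiles that tile some torus are recursively inseparable from those that do not tile $\mathbb{N}\times\mathbb{N}$. In both of the remaining reductions, we \textit{color the blocks} with fresh variables. This means requiring that each port have exactly one color and that a port with color $s$ satisfy $[A](\port\to s)$. By (\ref{Chain}), all ports of a block then have the same color.

\begin{proposition}\label{Undec}
For wild $\varphi$, both $\Log(\varphi)$ and $\Logf(\varphi)$ are undecidable.
\end{proposition}

\begin{proof}
Given a tile set $T$, let $\chi$ be a static formula saying that:
\begin{itemize}
\item the blocks are colored by pairs consisting of a tile and a bit;
\item each port has a successor under each of $R_1$, $R_2$, and $R_1^-$;
\item $R_1$-related ports have horizontally matching tiles, $R_2$-related ports have vertically matching tiles, and in both cases the bits differ.
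\end{itemize}
Let $\theta$ be the conjunction of
\begin{align}
&\dia{R}\off\to[A](\port\to[R]\off)\quad\mbox{for }R\in\{R_1,R_2,R_1^-\},\label{Fun}\\
&\dia{R_1}\dia{R_2}\off\to[R_2][R_1]\off,\label{Comm}
\end{align}
and let $\alpha_T$ be $\net\wedge\chi\wedge\cond(\theta)$. It suffices to show that $\alpha_T$ has a finite model if $T$ tiles a torus, and that $T$ tiles $\mathbb{N}\times\mathbb{N}$ if $\alpha_T$ has any model.

If $T$ tiles a torus, it tiles one with even sides. The standard network of that torus, suitably colored, satisfies $\chi$. Its relations are commuting bijections, and each block has one port. So $\theta$ holds at all ports no matter which are off, and Lemma \ref{Std}.2 applies.

Now suppose $\alpha_T$ is true in some model. For each block $j$, choose a state as in Lemma \ref{All} for $\sigma=\{j\}$, and let $O_j$ be the set of ports that are off relative to it. By Lemma \ref{Read}, $O_j$ is a nonempty set of ports of $j$. We claim that for $R\in\{R_1,R_2,R_1^-\}$:
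\begin{equation}\label{Spread}
\parbox{0.85\textwidth}{if some port of a block $i$ has an $R$-successor in $O_j$, then all $R$-successors of all ports of $i$ are in $O_j$.}
\end{equation}
Indeed, $i\neq j$ because the bits differ, so the chosen state includes all of $i$. If a port $x$ of $i$ has an $R$-successor in $O_j$, then by (\ref{Fun}), every port within $2|A|$ steps of $x$ in $i$ has all of its $R$-successors in $O_j$. Each such port has an $R$-successor, so we can repeat the argument along the chains of (\ref{Chain}).

Next, $O_j$ contains all ports of $j$. To see this, pick a member of $O_j$, and let $i$ be the block of one of its $R_1$-predecessors. By (\ref{Spread}), all $R_1$-successors of ports of $i$ are in $O_j$. In particular, a member of $O_i$ has an $R_1$-successor in $j$. Applying (\ref{Spread}) to $R_1^-$, we find that all $R_1$-predecessors of ports of $j$ are in $O_i$. So each port of $j$ is an $R_1$-successor of a port of $i$, and hence is in $O_j$.

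By (\ref{Spread}), the relations $R_1$ and $R_2$ therefore induce total functions $f_1$ and $f_2$ on blocks. Applying (\ref{Comm}) at a port of $i$, relative to the state chosen for $j=f_2(f_1(i))$, gives $f_1(f_2(i))=j$. So the functions commute. For any block $i$, placing the tile of $f_1^m(f_2^n(i))$ at $(m,n)$ yields a tiling.
\end{proof}

When $\varphi$ is epistemic we are in Case 2, where every set of blocks can be read back exactly. This lets us use the following result of Thomason \cite{Thomason}: second-order validity is many-one reducible to the set of pairs $(\gamma,\delta)$ of unimodal formulas such that $\delta$ is valid on every Kripke frame on which $\gamma$ is valid.\footnote{Thomason's reduction starts from the monadic second-order logic of one binary relation, to which full second-order logic is reducible. See, e.g., \cite{Kremer}.}

\begin{proposition}\label{SO}
For wild epistemic $\varphi$, second-order validity is many-one reducible to the validity of formulas $\neg(\chi\wedge(\varphi\Rightarrow\psi))$ with $\chi$ and $\psi$ static.
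\end{proposition}

\begin{proof}
Let the variables of $\gamma$ and $\delta$ be among $p_0,\dots,p_{k-1}$, where $k\geq2$. We represent each point of a frame by a cycle of $k$ switches, one for each variable. A color will consist of a \textit{layer} $t\in\mathbb{Z}_k$ and a set of variables. Obtain $\gamma'$ and $\delta'$ from $\gamma$ and $\delta$ by replacing the diamond with $\dia{R_2}\dia{R_1}^{k-1}$. In $\gamma'$, also replace $p_t$ with $\dia{R_1}^t\off$. In $\delta'$, replace it with a formula saying that the current color contains $p_t$.

Let $\chi_0$ say that the blocks are colored, that $R_1$ increases the layer by $1$ modulo $k$, that $R_2$ leads only from layer $0$ to layer $1$, and that $\delta'$ is false at some port of layer $0$. Let $\theta$ be the conjunction of
\begin{align}
&\dia{R}\off\to[A](\port\to\dia{R}\off)\quad\mbox{for }R\in\{R_1,R_2\},\label{Sync}\\
&(\dia{R_1}\off\leftrightarrow[R_1]\off)\wedge(\dia{R_1}^k\off\leftrightarrow\off)\wedge(\mathtt{layer}_0\to\gamma').\label{Ax}
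\end{align}
We show that $\net\wedge\chi_0\wedge\cond(\theta)$ is satisfiable iff some frame validates $\gamma$ but not $\delta$.

Suppose $\langle J,R\rangle$ is such a frame. On $J\times\mathbb{Z}_k$, let $R_1$ send $(i,t)$ to $(i,t+1)$, and let $R_2$ consist of the pairs $((i,0),(j,1))$ with $iRj$. Color the standard network according to the layers and a valuation that refutes $\delta$. Then $\chi_0$ holds. Formula (\ref{Sync}) is trivial, since each block has one port. Any choice of off ports determines a valuation on $J$, so (\ref{Ax}) holds at all ports. By Lemma \ref{Std}.2, $\cond(\theta)$ is true.

Conversely, take a network that satisfies $\chi_0\wedge\cond(\theta)$. By Lemmas \ref{All} and \ref{Read}, for every set $\sigma$ of blocks there is a state including $Z_\sigma$ in which $\theta$ holds at all ports and the off ports are exactly those of the blocks in $\sigma$. For $R\in\{R_1,R_2\}$, relate a block $i$ to a block $j$ if some port of $i$ has an $R$-successor in $j$. In that case $i\neq j$, as the layers differ. Using (\ref{Sync}) for $\sigma=\{j\}$ together with (\ref{Chain}), we see that \textit{every} port of $i$ then has an $R$-successor in $j$. Thus the map from ports to their blocks is a surjective bounded morphism that preserves colors.

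It follows that (\ref{Ax}) holds throughout the frame of blocks when $\off$ is interpreted by any set $\sigma$. By its first two conjuncts, $R_1$ is a total function $f$ on blocks, and $f^k$ is the identity. Let $J$ be the set of blocks of layer $0$, equipped with the relation $R_2$ followed by $f^{k-1}$. The map $(i,t)\mapsto f^t(i)$ is injective on $J\times\mathbb{Z}_k$. So any valuation on $J$ is represented by
\[\sigma=\{f^t(i)\mid i\in J\mbox{ and $p_t$ is true at $i$}\}.\]
By the third conjunct of (\ref{Ax}), $\gamma$ is valid on $J$. By $\chi_0$, the valuation given by the colors refutes $\delta$.
\end{proof}

All of the pieces of the two main theorems are now in place.

\begin{proof}[Proof of Theorem \ref{Main}]
Condition 1 implies the others by Proposition \ref{Trans}. If it fails, then conditions 2, 3, 5, and 6 fail by Propositions \ref{Struct} and \ref{Undec}. Condition 4 fails because it implies condition 3. Condition 7 fails because $\Logf(\varphi)$ is undecidable, while its complement can be enumerated by searching finite models. Tameness is decidable by Lemma \ref{Pres}.
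\end{proof}

\begin{proof}[Proof of Theorem \ref{Gap}]
For part 1, take $\varepsilon$ from Lemma \ref{Single}. Announcing $\varepsilon$ deletes the worlds at which it is currently false, and at limit stages we take intersections. Since $\varepsilon$ stays true when the state is enlarged, every $\varepsilon$-subset survives every stage. The final stage accepts $\varepsilon$, so it is the largest $\varphi$-subset. For part 2, the lower bound is Proposition \ref{SO}. The upper bound holds because the truth clauses, including (KM$^*$), can be written in second-order logic.
\end{proof}

One might suspect that the undecidability comes from allowing subsets that no announcement could produce. It does not. Suppose the quantifiers in (KM$^*$) are restricted to subsets of $X$ that are closed under bisimilarity in $X$. For finite $X$, these are exactly the results of single announcements.

\begin{proposition}
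Under this restriction, conditions 1, 5, and 6 of Theorem \ref{Main} remain equivalent for every static $\varphi$.
\end{proposition}

\begin{proof}
The sets $Y_i$ in Proposition \ref{Trans} are closed under bisimilarity, so the translation for tame $\varphi$ remains correct. For wild $\varphi$, the only conditional in $\alpha_T$ is a conjunct with static antecedent and consequent. So $\alpha_T$ holds in a model under the restricted reading iff it holds in the bisimulation quotient under the original reading. Moreover, a finite model of $\alpha_T$ can be made isomorphic to its quotient by naming its worlds with fresh variables. Hence the proof of Proposition \ref{Undec} applies.
\end{proof}

\section{Conclusion}

In \S\ref{Tame}, we saw why a reduction is available for the language of \cite{HI}: without knowledge operators, every goal is tame. Tame multi-agent goals still have boundedly many minimal solutions, each reached by repeated announcements of ignorance, as in the puzzle of the muddy children. In \S\ref{Wild}, we saw that no further conditional-free goal can be admitted without losing decidability. For epistemic goals, a minimal change specified by its result is therefore either an iterated announcement or has a logic as complex as second-order logic.

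Some questions remain. We have not classified antecedents that themselves contain conditionals or common knowledge operators, nor have we determined the exact complexity of $\Log(\varphi)$ for every wild $\varphi$ containing $\Box$. And for antecedents that violate the limit assumption, our results over infinite models rely on (KM$^*$). We do not know whether they also hold under (KM).

\end{document}
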